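# The Order of Graphical ARMA Models That Match All Covariances

Claude

*Autonomous unpublished manuscript*

***Abstract*— Suppose that we are given a connected graph $G$ on $m$ nodes and covariance matrices $R_0,\dots,R_n$ with a positive definite block Toeplitz matrix. The theory of graphical autoregressive moving-average (ARMA) models with scalar moving-average part yields a model that respects $G$, but it reproduces only the covariances on the diagonal and on the edges. We ask what autoregressive order is needed to reproduce all of them. We introduce a combinatorial index $s(G)$ and show that any order above $m(n+1)/s(G)$ suffices for almost all data, while a constant multiple of this order suffices for all data. Conversely, for bipartite graphs, cycles, $k$-trees, complete multipartite graphs, graphs with a bridge and planar triangulations, an order that serves almost all data must exceed $mn/s(G)-3$, whatever the scalar moving-average part. For all chordal graphs the index determines this order asymptotically to within a factor of two.**

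## I. Introduction

Let $\{x(t)\}_{t\in\mathbb Z}$ be a zero-mean Gaussian stationary process in $\mathbb R^m$, $m\ge2$, with positive definite spectral density $\Phi$. Let $G=(V,E)$ be a connected graph on $V=\{1,\dots,m\}$. Nonadjacent components are conditionally independent given the others precisely when

$$[\Phi^{-1}]_{k\ell}\equiv0\quad\text{for all }k\ne\ell\text{ with }\{k,\ell\}\notin E; \tag{I.1}$$

see [3]. Avventi, Lindquist and Wahlberg [1] posed the problem of finding a density

$$\Phi(z)=\psi(z)Q(z)^{-1} \tag{I.2}$$

that satisfies both (I.1) and

$$\int_{-\pi}^{\pi}e^{ij\theta}\Phi(e^{i\theta})\frac{d\theta}{2\pi}=R_j,\qquad j=0,\dots,n. \tag{I.3}$$

Here $\psi$ is a scalar and $Q$ a matrix pseudo-polynomial, both with real coefficients and positive definite on the unit circle $\mathbb T$. They describe the moving-average part and the autoregressive part, respectively. We call (I.2) a *model of order $p$ on $G$* if (I.1) holds and $\deg Q\le p$. It *matches* the data if (I.3) holds.

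For the complete graph, order $n$ suffices [4]. For other graphs, [1], [2] keep the order $n$ and retain only the entries of (I.3) on the diagonal and the edges, in the tradition of Dempster's covariance selection [5]. The same is done for autoregressive models in [6] and for joint covariance and cepstral matching in [7].

In this paper we retain all of (I.3) and study the price in order. Let $p(G,n)$ be the least $p$ such that almost all positive definite data are matched by models of order $p$ on $G$. The function $\psi$ may depend on the data and have any degree.

By a *partition* $P$ we mean a partition of $V$ into at least two parts. An edge or a clique is *crossing* if it is not contained in one part. Let $\omega(P)$ be the largest size of a crossing clique, and let $\lambda(P)$ be the largest number of edges between two parts. Define

$$s(G):=\min_P\ \max\{\omega(P),\,2\lambda(P)\}. \tag{I.4}$$

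Since $G$ is connected, every partition has a crossing edge. Hence $s(G)$ lies between $2$ and the clique number, and it equals the clique number if every edge lies in a maximum clique. Our main result is

$$\frac{mn}{s(G)}-3<p(G,n)\le\frac{m(n+1)}{s(G)}+1. \tag{I.5}$$

The upper bound holds for every connected graph, already with $\psi\equiv1$. We prove the lower bound for the classes listed in Theorem 11, and for all chordal graphs with $2s(G)$ in place of $s(G)$.

Thus, as $n\to\infty$, a tree requires order $mn/2$ and a band of width $k$ requires order $mn/(k+1)$. A planar triangulation requires $mn/4$ if it contains $K_4$, and $mn/3$ if it does not. Counting parameters does not predict these answers. The balanced complete bipartite graph contains half of all possible edges, so a count suggests an order near $2n$. In fact it requires $mn/2$, as a path does.

The proofs reduce the problem to spectra with about $mn$ lines, by means of the Carathéodory–Fejér–Pisarenko decomposition [8]. From the static theory of maximum likelihood thresholds [9], [10], [11] we borrow the idea of treating a low-rank covariance as a framework that may be rigid or carry a positive semidefinite stress. We also use an inequality of Fiedler [12] and Andreev's theorem [13].

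Section II collects the background. Section III proves (I.5), and Section IV applies it to testing a graphical model on statistical data.

## II. Preliminaries

Let $\mathcal D_n$ be the space of real data $R=(R_0,\dots,R_n)$ with $R_0$ symmetric, and put $R_{-j}=R_j^{\mathsf T}$. Let $\mathcal D_n^+$ be the open cone where $T(R)=[R_{j'-j}]_{j,j'=0}^n$ is positive definite. For $A,B\subset V$, subvectors and submatrices are written $v^A$ and $X^{AB}$. The coordinate vectors are $e_k$.

A *measure* is a finite positive semidefinite matrix measure $\mu$ on $\mathbb T$. Its *$G$-moments of order $p$* are the numbers $\int z^jd\mu_{k\ell}$ with $|j|\le p$ and either $k=\ell$ or $\{k,\ell\}\in E$. A density $\Phi$ is identified with $\Phi\,d\theta/2\pi$.

### *Matching on the graph*

We use the following result, which is contained in Theorem 7 of [1] and its proof.

*Theorem 1:* Fix $\psi$ of degree at most $p$. For each $R\in\mathcal D_p^+$ there is exactly one model $\psi Q^{-1}$ of order $p$ on $G$ whose $G$-moments of order $p$ are the corresponding entries of $R$. The coefficients of $Q$ depend continuously on $R$.

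### *Line spectra*

A *line spectrum with $\nu$ pairs* is a point $\xi=(\theta_1,\dots,\theta_\nu;v_1,\dots,v_\nu)$ of $\mathbb R^\nu\times(\mathbb C^m)^\nu$. Put $z_a=e^{i\theta_a}$, $z_{\nu+a}=\bar z_a$ and $v_{\nu+a}=\bar v_a$. The associated measure and its moments are

$$\mu_\xi=\sum_{a=1}^{2\nu}v_av_a^*\,\delta_{z_a},\qquad M(\xi)=\Big(\sum_{a=1}^{2\nu}z_a^jv_av_a^*\Big)_{j=0}^n\in\mathcal D_n. \tag{II.1}$$

We call $\xi$ *simple* if $z_1,\dots,z_{2\nu}$ are distinct. For a vector $y$, let $Z_h(z)y$ be the column with blocks $y,zy,\dots,z^{h-1}y$. The next two lemmas are versions of classical facts; see [8].

*Lemma 2:* If $2\nu\ge m(n+1)$, then every $R\in\mathcal D_n^+$ equals $M(\xi)$ for some $\xi$ with $\nu$ pairs.

*Proof:* Write $T(R)=\Gamma\Gamma^{\mathsf T}$, where $\Gamma$ is real with $2\nu$ columns and block rows $\Gamma_0,\dots,\Gamma_n$. The first $n$ and the last $n$ block rows have the same Gram matrix. Hence there is an orthogonal $U$ with $\Gamma_{j+1}=\Gamma_jU^{\mathsf T}$ for $j<n$, and so $R_j=\Gamma_0U^j\Gamma_0^{\mathsf T}$.

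Since $mn<2\nu$, we can choose $\det U=1$. Then $U$ is an orthogonal sum of plane rotations, so it has an orthonormal eigenbasis $(u_a)$ in conjugate pairs. Let $z_a$ be the eigenvalues and take $v_a=\Gamma_0u_a$. ■

*Lemma 3:* Let $\xi$ be simple, let $S\subset V$, and suppose that the $2\nu$ vectors $Z_h(z_a)v_a^S$ are linearly independent. Then $\mu_\xi^{SS}$ is the only measure with its moments of lags $|j|\le h$.

*Proof:* Let $\Pi$ be the orthogonal projection whose kernel is spanned by the vectors $Z_{h+1}(z_a)v_a^S$. Then $L(z)=Z_{h+1}(z)^*\Pi Z_{h+1}(z)$ is positive semidefinite on $\mathbb T$ and has degree at most $h$. A measure $\mu$ with the given moments therefore satisfies $\int\operatorname{tr}(L\,d\mu)=0$.

If $L(z)y=0$, then $Z_{h+1}(z)y=\sum_ac_aZ_{h+1}(z_a)v_a^S$ for some $c_a$. Subtracting $z$ times the first $h$ blocks from the last $h$ blocks gives

$$\sum_ac_a(z_a-z)Z_h(z_a)v_a^S=0.$$

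Thus either $y=0$, or $z=z_a$ and $y\in\mathbb Cv_a^S$ for some $a$. It follows that $\mu=\sum_a\rho_av_a^S(v_a^S)^*\delta_{z_a}$. The moments determine $\int Z_h\,d\mu\,Z_h^*$, and independence then forces $\rho_a=1$. ■

## III. Main results

Throughout this section $s=s(G)$.

### *Sufficient order*

We call $\xi$ *$p$-regular* if it is simple, no coordinate $v_{ak}$ vanishes, and the following two conditions hold.

- (R1) For each $S\subset V$ with $|S|=s$, the vectors $Z_p(z_a)v_a^S$ are linearly independent.
- (R2) For each set $F$ of $\lceil s/2\rceil$ distinct edges, oriented in any way, the vectors $Z_{2p+1}(z_a)(v_{ak}\bar v_{a\ell})_{(k,\ell)\in F}$ are linearly independent.

These conditions are open.

*Proposition 4:* If $\xi$ is $p$-regular, then $\mu_\xi$ is the only measure with its $G$-moments of order $p$.

*Proof:* Let $\mu$ have the same $G$-moments, and put $W_a=\mu(\{z_a\})\ge0$. Call $A\subset V$ *determined* if $\mu^{AA}=\mu_\xi^{AA}$. If $\ell$ belongs to a determined set, positivity shows that every $\mu_{k\ell}$ is carried by the points $z_a$. We establish three rules.

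(a) *A clique of size $s$ is determined.* This follows from (R1) and Lemma 3.

(b) *If determined sets $A$ and $B$ share a node $k$, then $A\cup B$ is determined.* Write $W_a$ as the Gram matrix of vectors $y_\ell$, $\ell\in V$. Its blocks on $A$ and $B$ show that $y_\ell=(v_{a\ell}/v_{ak})y_k$ for all $\ell\in A\cup B$. Hence $W_a=v_av_a^*$ on $A\cup B$.

(c) *Let $A$ be determined, and let $B$ be a determined set or a single node, disjoint from $A$. If at least $s/2$ edges join them, then $A\cup B$ is determined.* The ranges of $W_a^{AA}$ and $W_a^{BB}$ lie in $\mathbb Cv_a^A$ and $\mathbb Cv_a^B$. Positivity therefore gives $W_a^{BA}=c_av_a^B(v_a^A)^*$ for some scalar $c_a$. On each joining edge with $k\in B$ and $\ell\in A$,

$$\sum_a(c_a-1)z_a^jv_{ak}\bar v_{a\ell}=0,\qquad |j|\le p.$$

By (R2), all $c_a=1$. If $B=\{k\}$, positivity now yields $[W_a]_{kk}\ge|v_{ak}|^2$. Since $\mu_{kk}$ has total mass $\sum_a|v_{ak}|^2$, it equals $[\mu_\xi]_{kk}$.

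Now start from the partition into single nodes. Suppose we have a partition whose parts are determined sets or single nodes. By (I.4), there is a crossing clique of size $s$, or there are two parts joined by at least $s/2$ edges. In the first case, (a) and (b) merge all parts that meet the clique into one determined set. In the second case (c) applies, unless both parts are single nodes; but then $s=2$ and the first case occurs. The number of parts decreases at each step, so $V$ is determined. ■

Theorem 1 converts this uniqueness statement into an existence statement.

*Proposition 5:* Let $\xi^0$ be $p$-regular, and let $M$ be a submersion at $\xi^0$. Then, for every $\psi$ of degree at most $p$, some model $\psi Q^{-1}$ of order $p$ on $G$ matches $R^0=M(\xi^0)$.

*Proof:* On a small closed ball $K$ of radius $\eta$ about $R^0$, the map $M$ has a continuous right inverse $R\mapsto\xi(R)$ with $p$-regular values. For $\varepsilon>0$, apply Theorem 1 to the moments of $\mu_{\xi(R)}+\varepsilon I\,d\theta/2\pi$ up to lag $p$. Call the resulting model $\Phi_{R,\varepsilon}$, and let $H_\varepsilon(R)\in\mathcal D_n$ be its full moments up to lag $n$. The map $H_\varepsilon$ is continuous.

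Let $R^{(r)}\to R$ in $K$ and $\varepsilon_r\to0$. The measures $\Phi_{R^{(r)},\varepsilon_r}$ have bounded mass, and each weak limit point has the same $G$-moments as $\mu_{\xi(R)}$. By Proposition 4 it equals $\mu_{\xi(R)}$. Thus $H_{\varepsilon_r}(R^{(r)})\to R$, which means that $H_\varepsilon$ tends to the identity uniformly on $K$.

Fix $\varepsilon$ such that $\|H_\varepsilon(R)-R\|\le\eta$ on $K$. The map $R\mapsto R^0+R-H_\varepsilon(R)$ sends $K$ into itself. By Brouwer's theorem it has a fixed point $R$, and then $H_\varepsilon(R)=R^0$. ■

It remains to find such a point $\xi^0$ above the given data.

*Lemma 6:* The data $R$ have a $p$-regular preimage at which $M$ is a submersion

1. for almost every $R\in\mathcal D_n^+$, if $sp>m(n+1)$;
2. for every $R\in\mathcal D_n^+$, if $p\ge(3n+4)\lceil m/s\rceil$.

*Proof:* In both parts we replace $\bar v_a$, $a\le\nu$, by an independent variable $u_a$. For fixed simple frequencies, each instance of (R1) or (R2) then says that a matrix with polynomial entries in $(v,u)$ has full column rank. Its columns have the form $Z_h(z_a)y_a$, with $h=p$ or $h=2p+1$. By Vandermonde's determinant, they are independent if

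$$\begin{gathered}\text{each }y_a\text{ is a nonzero multiple of a coordinate vector,}\\ \text{and no coordinate is used more than }h\text{ times.}\end{gathered} \tag{III.1}$$

*Part 1.* Choose $\nu$ with $m(n+1)\le2\nu\le sp$. For (R1), we obtain (III.1) by distributing the $2\nu$ vectors $v_a,u_a$ evenly among the $e_k$, $k\in S$. For (R2), take $v_a=u_a=e_k+e_\ell$, using each edge $(k,\ell)\in F$ for at most $p$ pairs.

In each case some maximal minor is therefore a nonzero polynomial in $(v,u)$. Setting $u=\bar v$ gives a nonzero polynomial in the real and imaginary parts of $v$. Hence almost every $\xi$ is $p$-regular.

By Lemma 2 and Sard's theorem, almost every $R$ has a preimage at which $M$ is a submersion. Cover the submersion points by countably many product charts in which $M$ is a projection. By Fubini's theorem, in each chart only a null set of $R$ have a nonempty fiber consisting entirely of points that are not $p$-regular. This proves part 1.

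*Part 2.* Put $t=\lceil3(n+1)/2\rceil$ and $\nu=mt$. Then $t\ge n+2$ and $p\ge2t\lceil m/s\rceil$. For given frequencies, define a bilinear map into the complexification of $\mathcal D_n$ by

$$\mathcal B(v,u)_j=\sum_{a=1}^\nu\big(z_a^jv_au_a^{\mathsf T}+z_a^{-j}u_av_a^{\mathsf T}\big).$$

Then $M(\xi)=\mathcal B(v,\bar v)$, and the derivative of $M$ in the direction $\delta v$ is $2\operatorname{Re}\mathcal B(v,\overline{\delta v})$. Thus $M$ is a submersion in $v$ alone whenever $\mathcal B(v,\cdot)$ is onto.

*Step 1: a criterion for surjectivity.* Suppose that there are disjoint groups $I_1,\dots,I_m$ of $n+1$ pairs, with all their points $z_a^{\pm1}$ distinct. Suppose also that $v_a=g_k$ on $I_k$, where $g_1,\dots,g_m$ is a basis. We claim that $\mathcal B(v,\cdot)$ is onto.

After a change of basis, $g_k=e_k$. Set $u_a=0$ outside the groups. For $k\ne\ell$, the $(k,\ell)$ and $(\ell,k)$ entries of $\mathcal B$ are

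$$\sum_{a\in I_k}z_a^ju_{a\ell}+\sum_{a\in I_\ell}z_a^{-j}u_{ak},\qquad |j|\le n.$$

The $(k,k)$ entries are $\sum_{a\in I_k}2\cos(j\theta_a)u_{ak}$, $0\le j\le n$. These are Vandermonde systems of full row rank in disjoint sets of unknowns, which proves the claim.

*Step 2: a submersion point above $R$.* Take $m(n+1)$ pairs as in Step 1, with $g_k=\varepsilon e_k$. For small $\varepsilon$, subtracting their moments from $R$ leaves data in $\mathcal D_n^+$. Lemma 2 represents these data with the remaining pairs. We obtain a preimage of $R$ at which $\mathcal B(v,\cdot)$ is onto. By the implicit function theorem we may perturb it to a simple one. Fix its frequencies from now on.

*Step 3: the complex fiber.* Let

$$\mathcal W=\{(v,u):\ \mathcal B(v,\cdot)\text{ is onto},\ \mathcal B(v,u)=R\}.$$

This is an affine bundle over a nonempty Zariski-open set of $v$, so it is a connected complex manifold. In the coordinates $(v+u)/2$ and $(v-u)/2i$, the map $\mathcal B$ has real coefficients. Near the real point from Step 2, $\mathcal W$ is therefore the graph of a holomorphic map that is real at real arguments.

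Consequently, a holomorphic function on $\mathcal W$ that vanishes at all points with $u=\bar v$ vanishes identically. A finite product of nonzero holomorphic functions on $\mathcal W$ is nonzero, and the coordinates $v_{ak}$ are nonzero functions. It thus suffices to find, for each instance of (R1) or (R2), a maximal minor $\Delta$ that is not identically zero on $\mathcal W$.

*Step 4: the minors.* Divide the pairs into $m$ groups $J_k$ of size $t$. Choose nonzero numbers $c_a$ with

$$\sum_{a\in J_k}c_a\cos(j\theta_a)=0,\qquad 0\le j\le n.$$

The divided-difference weights at the nodes $\cos\theta_a$ will do, since $t\ge n+2$. Put $v_a=g_k$ and $u_a=c_ag_k$ on $J_k$. Then $\mathcal B(v,u)=0$ for any vectors $g_k$.

For (R1), distribute the $g_k$ evenly among the $e_\ell$, $\ell\in S$. For (R2), distribute them evenly among the $e_\ell+e_{\ell'}$, $(\ell,\ell')\in F$. A coordinate is then used at most $2t\lceil m/s\rceil\le p$ times in the first case, and at most $2p$ times in the second. So (III.1) holds, and some minor satisfies $\Delta(v,u)\ne0$.

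Perturb the $g_k$ to a basis, keeping $\Delta(v,u)\neq0$. By Step 1 there is a $u^0$ with $(v,u^0)\in\mathcal W$, and then $(v,u^0+\tau u)\in\mathcal W$ for all $\tau$. Since $\Delta$ is homogeneous in $u$, it is nonzero at this point for large $\tau$. ■

Proposition 5 and Lemma 6 give the following theorem, which includes the upper bound in (I.5).

*Theorem 7:* Let $G$ be connected, and fix $\psi$ of degree at most $p$. If $p>m(n+1)/s(G)$, then almost every $R\in\mathcal D_n^+$ is matched by a model $\psi Q^{-1}$ of order $p$ on $G$. If $p\ge(3n+4)\lceil m/s(G)\rceil$, this holds for every $R\in\mathcal D_n^+$.

### *Necessary order*

Given a partition $P$ and $m\times m$ matrices $X,W$, let $\Lambda(X,W)$ be the matrix indexed by the parts that has zero row sums and off-diagonal entries

$$\Lambda(X,W)_{AB}=\operatorname{tr}(X^{AB}W^{BA}),\qquad A\ne B. \tag{III.2}$$

It is bilinear, and it does not involve the entries of $X$ within a part.

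*Proposition 8:* Suppose that the data matched by models of order $p$ on $G$ are dense in $\mathcal D_n^+$. Let $\xi$ be any line spectrum with $2\nu\le mn$. Then the following hold.

1. There is a nonzero matrix pseudo-polynomial $Q$ of degree at most $p$, supported on the diagonal and the edges, such that $Q\ge0$ on $\mathbb T$ and $Q(z_a)v_a=0$ for all $a$.
2. For each partition there is a nonzero matrix pseudo-polynomial $q$ of degree at most $p$, Hermitian on $\mathbb T$ and supported on the crossing edges, such that $\Lambda(q(z_a),v_av_a^*)\ge0$ for all $a$.

*Proof:* If $Q$ and $q$ are normalized to unit norm, both conclusions pass to limits in $\xi$. We may therefore assume that $\xi$ is simple and that the vectors $Z_n(z_a)v_a$ are independent. Such $\xi$ are dense, by the argument used for (R1) in part 1 of Lemma 6.

The point $M(\xi)$ lies in the closure of $\mathcal D_n^+$. Choose models $\Phi_r=\psi_rQ_r^{-1}$ whose moments tend to $M(\xi)$. By weak compactness and Lemma 3, $\Phi_r\to\mu_\xi$ weakly.

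Along a subsequence, $Q_r/\|Q_r\|$ tends to some $Q$. Since $Q_r\Phi_r$ is a scalar matrix, so is each $Q(z_a)v_av_a^*$. Its rank is at most one and $m\ge2$, so it is zero. This proves the first claim.

For the second claim we show that $\Lambda(Q_r,\Phi_r)\ge0$ at each frequency. This is a block form of Fiedler's inequality [12]. Let $N_{AB}=\operatorname{tr}(Q_r^{AB}\Phi_r^{BA})$ for all parts $A,B$. The row sums of $N$ are $\psi_r|A|$, so

$$\Lambda(Q_r,\Phi_r)=N-\psi_r\operatorname{diag}(|A|).$$

For a vector $y$ indexed by the parts, let $D$ be the diagonal matrix with entry $y_A$ at each node of $A$. The squared Frobenius norm of a matrix is at least the sum of the squared moduli of its eigenvalues. Hence

$$y^*Ny=\psi_r\|Q_r^{1/2}DQ_r^{-1/2}\|_F^2\ge\psi_r\sum_A|A|\,|y_A|^2,$$

as required.

Let $q_r$ consist of the crossing entries of $Q_r$, normalized to unit norm. If these entries vanish, then $\Phi_r$ is block diagonal, and we take any $q_r$ of unit norm and of the stated form. In both cases $\Lambda(q_r,\Phi_r)\ge0$. Any limit point $q$ of the $q_r$ has the desired property. ■

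We now violate these conditions with suitable line spectra. Let $w(G)$ be the least $d$ for which the Gram matrix of some $g_1,\dots,g_m\in\mathbb R^d$ agrees with a positive definite matrix on the diagonal and the edges. This is the weak maximum likelihood threshold of [9], [10]. Assigning orthonormal vectors to the colors shows that $w(G)$ is at most the chromatic number $\chi(G)$ [10].

We say that vectors $g_k\in\mathbb R^d$ *separate* a partition if two conditions hold.

- (S1) $g_k^{\mathsf T}g_\ell=0$ on every crossing edge.
- (S2) The coordinates split into sets $J_+$ and $J_-$ with the following property. If $F$ is the set of edges between any two parts, both matrices $[g_{kb}g_{\ell b}]_{b\in J_\pm,\,\{k,\ell\}\in F}$ have full column rank.

*Lemma 9:* Suppose that $d=w(G)$, or that some partition is separated by vectors in $\mathbb R^d$. If the data matched at order $p$ are dense in $\mathcal D_n^+$, then $d(p+3)>mn$.

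*Proof:* Let $g_k\in\mathbb R^d$ be the vectors in question. When $d=w(G)$, put all coordinates in $J_+$. Define

$$\mathbb T_\pm=\{z:z^{p+1}=\pm1\},\qquad \gamma_b=(g_{kb})_{k\in V}\in\mathbb R^m.$$

Consider the lines $(z,\gamma_b)$ with $b\in J_\pm$ and $z\in\mathbb T_\pm$. Each set $\mathbb T_\pm$ has at most $(p+3)/2$ points in the closed upper half-plane. Since the $\gamma_b$ are real, these lines come from a line spectrum with $2\nu\le d(p+3)$. Suppose that $d(p+3)\le mn$, so that Proposition 8 applies.

Assume first that $d=w(G)$. Let $Y$ be the associated positive definite matrix, and take $Q$ from Proposition 8. For $z\in\mathbb T_+$,

$$\operatorname{tr}(Q(z)Y)=\sum_b\gamma_b^{\mathsf T}Q(z)\gamma_b=0,$$

so $Q(z)=0$. The nonnegative function $\operatorname{tr}Q$ has degree at most $p$ and has $p+1$ double zeros. Hence $Q=0$, a contradiction.

Assume next that the vectors separate a partition, and take $q$ from Proposition 8. The off-diagonal entries of the matrices $\Lambda(q(z),\gamma_b\gamma_b^{\mathsf T})\ge0$ are

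$$\sum_{k\in A,\ \ell\in B}q_{k\ell}(z)g_{kb}g_{\ell b}. \tag{III.3}$$

The sum of $q$ over either set $\mathbb T_\pm$ is $p+1$ times its constant coefficient. By (S1), the sum of (III.3) over all the lines is therefore zero. The sum of our positive semidefinite matrices thus has zero off-diagonal entries and zero row sums, so each of them vanishes.

By (S2), every $q_{k\ell}$ now vanishes at the $2p+2$ points of $\mathbb T_+\cup\mathbb T_-$. Hence $q=0$, again a contradiction. ■

Let $\chi(P)$ be the chromatic number of the graph formed by the crossing edges of $P$.

*Theorem 10:* Let $G$ be connected. Suppose that the data matched by models of order $p$ on $G$, with arbitrary $\psi$, are dense in $\mathcal D_n^+$. Then $p>mn/d-3$ for each of the following values of $d$:

1. $d=w(G)$, and hence also $d=\chi(G)$;
2. $d=\chi(P)\lambda(P)$, for any partition $P$;
3. $d=2s(G)$, if $G$ is chordal.

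*Proof:* The first case is Lemma 9. For the others, fix a partition $P$ and put $\lambda=\lambda(P)$. Choose $\alpha_k\in\mathbb R^\lambda$ so that $[\alpha_{kb}\alpha_{\ell b}]_{b\le\lambda,\,\{k,\ell\}\in F}$ has full column rank for the edge set $F$ between any two parts. A generic choice works, because for a single $F$ we may let $(\alpha_{kb})_k$ be the indicator of its $b$th edge.

For the second case, color the graph of crossing edges with $\chi(P)\ge2$ colors. Take an orthogonal matrix of that size without zero entries, and let $h_k$ be its column indexed by the color of $k$. The vectors $g_k=\alpha_k\otimes h_k$ satisfy (S1). They satisfy (S2) when $J_+$ consists of the coordinates coming from the first row of the orthogonal matrix.

For the third case, let $P$ attain the minimum in (I.4). Since $G$ is chordal, its nodes can be ordered so that the earlier neighbors of each $k$ form a clique $C_k$. We construct $\beta_k\in\mathbb R^s$ successively, so that

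$$\beta_k^{\mathsf T}\beta_\ell=-2\alpha_k^{\mathsf T}\alpha_\ell \tag{III.4}$$

on the crossing edges, and so that the vectors on each clique of size at most $s$ are independent.

If $C_k\cup\{k\}$ lies within a part, there is no equation to satisfy. We take $\beta_k$ outside every subspace spanned by at most $s-1$ earlier vectors. Otherwise $|C_k|\le s-1$, and the $\beta_\ell$, $\ell\in C_k$, are independent. We then solve (III.4) for all $\ell\in C_k$ within their span and add a nonzero vector orthogonal to that span. Every clique whose last node is $k$ lies in $C_k\cup\{k\}$, so independence is preserved.

The vectors $g_k=(\alpha_k,\alpha_k,\beta_k)$ separate $P$, with $J_+$ the first $\lambda$ coordinates. Their dimension is $2\lambda+s\le2s$. ■

### *Graphs for which the bounds meet*

We need the following special case of Andreev's theorem [13]. Take a triangulation of the sphere with more than four nodes and no separating triangle, and an angle $\phi\in(\pi/3,\pi/2)$. Then there is a compact convex hyperbolic polyhedron, dual to the triangulation, all of whose dihedral angles equal $\phi$.

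*Theorem 11:* Let $G$ be connected. The bounds (I.5) hold for all $n\ge0$, and hence

$$\lim_{n\to\infty}\frac{p(G,n)}{n}=\frac{m}{s(G)},$$

in each of the following cases.

1. Every edge lies in a clique of size $\chi(G)$. Then $s(G)=\chi(G)$. This includes bipartite graphs, $k$-trees (in particular band graphs) and complete multipartite graphs.
2. Some partition into two parts has exactly $s(G)/2$ crossing edges. This includes all graphs with a bridge, for which $s(G)=2$.
3. $G$ is a cycle with $m\ge4$. Then $s(G)=2$.
4. $G$ is a planar triangulation, that is, a maximal planar graph with $m\ge4$. Then $s(G)=4$ if $G$ contains $K_4$, and $s(G)=3$ otherwise.

*Proof:* By Theorems 7 and 10, it suffices to obtain $d\le s(G)$ in Theorem 10. In the first case take $d=\chi(G)$. In the second take $d=\chi(P)\lambda(P)=s(G)$.

For a cycle, $w(G)\le2$ is due to Buhl [9]. Indeed, the vertices of a regular $m$-gon on the unit circle have inner product $c=\cos(2\pi/m)\in[0,1)$ on the edges, and $(1-c)I+c\mathbf 1\mathbf 1^{\mathsf T}$ is positive definite.

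Let $G$ be a triangulation containing $K_4$, and let $P$ be a partition with $\lambda(P)=1$. No triangle has exactly two nodes in one part. If an edge lay within a part, its two faces would therefore lie in that part. Passing from face to face, all of $V$ would lie in it, which is impossible. So every edge is crossing and $\omega(P)=4$. Every other partition has $2\lambda(P)\ge4$, and thus $s(G)=4$. The four color theorem gives $w(G)\le4$.

Finally, let $G$ be a triangulation without $K_4$. Every edge lies in a triangle, so $s(G)=3$. We show that $w(G)\le3$, although $\chi(G)$ may be $4$.

Cut $G$ along its separating triangles. The pieces are glued along triangles in a tree pattern. Each is a triangulation with no separating triangle and, since it is not $K_4$, with more than four nodes. Apply Andreev's theorem to each piece with $\cos\phi=\varepsilon\in(0,1/m)$. The outward unit normals $(g_k,\tau_k)\in\mathbb R^3\times\mathbb R$ of the faces, taken in Minkowski space, satisfy

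$$g_k^{\mathsf T}g_\ell-\tau_k\tau_\ell=\begin{cases}1,&k=\ell,\\-\varepsilon,&\{k,\ell\}\in E.\end{cases} \tag{III.5}$$

Every triangle has the same positive definite Minkowski Gram matrix. By Witt's extension theorem, we can move the pieces one at a time by linear isometries so that they agree on the shared triangles. Then (III.5) holds on all of $G$.

If $A_G$ is the adjacency matrix, the matrix $I-\varepsilon A_G+\tau\tau^{\mathsf T}$ is positive definite. It agrees with $[g_k^{\mathsf T}g_\ell]$ on the diagonal and the edges. Hence $w(G)\le3$. ■

## IV. Testing a graphical model on statistical data

Suppose that we observe independent records of length $N$ from a zero-mean Gaussian stationary process. The law of a record is determined by $R=(R_0,\dots,R_{N-1})$. Let $H_0$ be the hypothesis that the process has a model of order $p$ on $G$.

Shah and Peters [14] showed that conditional independence cannot be tested over unrestricted classes of continuous distributions. Our bounds show how long the records must be before the present parametric hypothesis can be tested.

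*Corollary 12:* Let $G$ be connected.

1. If $mN<s(G)p$, every test of $H_0$ with level $\alpha$ has power at most $\alpha$ at every $R\in\mathcal D_{N-1}^+$, however many records are observed.
2. If $G$ is as in Theorem 11 and $m(N-1)\ge s(G)(p+3)$, there are tests whose level tends to zero and whose power tends to one on a nonempty open subset of $\mathcal D_{N-1}^+$, as the number of records grows.

*Proof:* The rejection probability is continuous in $R$. In the first case, Theorem 7 shows that it is at most $\alpha$ on a dense set, and hence everywhere.

In the second case, Theorem 10 applies with some $d\le s(G)$. It gives an $R^0\in\mathcal D_{N-1}^+$ such that $T(R^0)$ has distance at least $2\eta>0$ from all record covariances allowed by $H_0$. Reject when the sample covariance of the records is within $\eta$ of $T(R^0)$.

For each $\delta>0$, the sample covariance lies between $(1-\delta)T(R)$ and $(1+\delta)T(R)$ with a probability that does not depend on $R$ and tends to one. Hence the level tends to zero, and the power tends to one for $R$ near $R^0$. ■

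For a tree, the critical record length is thus $2p/m+O(1)$. When there are many nodes, this is much shorter than the order of the model.

## V. Conclusions

We have studied the problem of [1] with all of its covariance conditions retained. On any connected graph, an order of about $m(n+1)/s(G)$ suffices for almost all positive definite data. For the graphs of Theorem 11 this is asymptotically optimal as $n\to\infty$, and a scalar moving-average part of any degree leaves the leading term unchanged. For chordal graphs it is asymptotically optimal to within a factor of two.

Two questions remain open. For a general graph our upper and lower bounds need not meet, and we do not claim that $s(G)$ is always the correct index. Moreover, the order that we obtain for all data exceeds the order for almost all data by a constant factor, and we do not know whether any exceptional data require this.
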